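# A Polynomial Time Algorithm Based on Successive Sign Averages for (1−δ)n Sign-Symmetric Equality Constraints in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $m$ equality constraints $\varphi_i(A_ix)=0$ on the unit sphere of $\mathbb R^n$. The matrices $A_i\in\mathbb R^{r\times n}$ are independent and standard Gaussian. The $\varphi_i$ are arbitrary continuous functions, fixed in advance, each of which changes sign under some orthogonal map. For fixed $\delta>0$, $m\le(1-\delta)n$ and $\log(r/\varepsilon)\le n^{1/3}$, a randomized algorithm finds, with high probability, a unit vector $x$ such that every $A_ix$ is within $\varepsilon$ of the zero set of $\varphi_i$. It queries only the signs of the $\varphi_i$, needs no rank assumption, and runs in time polynomial in $n$, $r$ and $1/\varepsilon$. It also attains the value $\sqrt{1-m/n-\delta/2}$ for a prescribed unit linear objective. As $\delta\to0$, this value and the number of constraints are best possible for the class. Under polynomial regularity bounds on the individual $\varphi_i$, Newton steps then converge quadratically to an exactly feasible point.

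## 1. Introduction

Our subject is the equality constrained problem

$$\begin{aligned}\min\quad&-w^Tx,\\ \text{s.t.}\quad&c_i(x):=\varphi_i(A_ix)=0\quad(i=1,\dots,m),\qquad\|x\|=1,\end{aligned}\tag{1}$$

where $w\in\mathbb R^n$ is a unit vector, $A_i\in\mathbb R^{r\times n}$ and $\varphi_i:\mathbb R^r\to\mathbb R$.

Trust region methods treat such constraints by combining a normal step with a tangential step. Yu and Yu [1] accept these steps by comparison with an average of penalty values, and state that the constraint violation tends to zero. They assume that the constraint gradients are linearly independent throughout a region containing the iterates. Without such an assumption, the limit points of a trust region method need not be feasible [2], and Newton iterations can stall at singular points [3]. The assumption is commonly justified by an appeal to general position. We ask whether general position alone, with no control on the nonlinearity, makes feasibility attainable.

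We model general position by independent Gaussian matrices $A_i$. Some condition on the $\varphi_i$ is needed, since (1) may otherwise be infeasible. Call $\varphi$ *sign-symmetric* if $\varphi(Oy)=-\varphi(y)$ for some orthogonal $O$ and all $y$. Examples are odd functions, multilinear forms, and differences $\psi(y')-\psi(y'')$ with arbitrary $\psi$. For odd constraints and $m<n$, the Borsuk–Ulam theorem gives a feasible point, and Gromov's waist theory [4] compares fibres of nonlinear maps with linear ones. Neither gives an efficient algorithm. Solving $A_ix=0$ for all $i$ handles only $m<n/r$.

We prove that, for fixed $\delta$, any $(1-\delta)n$ continuous sign-symmetric constraints in Gaussian position can be satisfied to inverse polynomial accuracy in polynomial time, with high probability (Theorem 8). The dimension $r$ may be any power of $n$. The objective value is, up to an error vanishing with $\delta$, the optimal value for linear constraints.

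The closest results are due to Montanari and Subag. They solve $n-O(\sqrt{n\log n})$ homogeneous polynomial equations with Gaussian coefficients [5]. For rotation invariant Gaussian processes they determine the threshold at which Lipschitz algorithms reach a small mean square residual [6, 7]. The count in [5] is closer to $n$ than ours, but in these works the constraint functions themselves are Gaussian. Their non-Gaussian "average of ridges" model is studied in [6] by simulation; for continuous odd activations it is a special case of (1).

We use several known ideas. Orthogonal increments steered by a stochastic control come from incremental message passing [8–11]; in [10, 11] each data point enters through a fixed number of linear forms. Our outer iteration is a Golub–Kahan recursion, analyzed by Bolthausen's conditioning [12]. Our sign averages are a sampled version of threshold dynamics [13] and of majority voting [14]. Both approximate mean curvature flow, whose relation to controlled martingales appears in [15]. The new step is Lemma 5: from a balanced point of these averages, Gaussian noise can be steered to the next balanced set by an efficiently computable correction with mean nearly zero and second moment at most nearly one, in every dimension. A nonlinear constraint therefore uses only one degree of freedom.

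Below, $\xi$ is a standard Gaussian vector, $\Phi$ is the normal distribution function, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Unless stated otherwise, constants $c,C$ depend only on $\delta$, and $n$ is large in terms of $\delta$. A *polynomial* cost is at most $(nr/\varepsilon)^C$. We count real arithmetic operations, comparisons, square roots, uniform and Gaussian samples, and evaluations of $\operatorname{sign}\varphi_i$.

Section 2 states the algorithm and Section 3 proves its global convergence. Section 4 treats exact feasibility and sharpness, and Section 5 concludes.

## 2. Algorithm

Given $\delta,\varepsilon\in(0,1)$ and $m\le(1-\delta)n$, put

$$h=\frac{\delta}{100},\quad\Lambda=h^{-2},\quad\eta=\frac{h^3}{100},\quad\sigma^2=\frac mn+\frac\delta2,\quad T=1+\Big\lceil\frac1h\log\frac{5nr}{\varepsilon}\Big\rceil.$$

The step lengths are $\Delta_0=\sqrt{1-\sigma^2}$ and $\Delta_k=\Delta_1(1-h)^{k-1}$ for $1\le k\le T$, where $\Delta_1$ is fixed by $\sum_{k=1}^T\Delta_k^2=\sigma^2$. Since $1\ge\Delta_1^2\ge\sigma^2h\ge h^2$, we have

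$$\Delta_{k+1}\ge h\Delta_k\quad(0\le k<T),\qquad\Delta_T\le\frac{\varepsilon}{5nr}.\tag{2}$$

**Successive averages.** Fix one constraint and omit its index. Let $\nu$ be the least odd integer with $\nu\ge2\eta^{-2}\log(2/\eta)$. Let $M(a)$ be the expected majority of $\nu$ independent $\pm1$ variables of mean $a$. The function $M$ is odd, and Hoeffding's inequality gives $M(a)\ge1-\eta$ for $a\ge\eta$. Define, for $k=T,\dots,0$,

$$s_{T+1}=\operatorname{sign}\varphi,\qquad F_k(y)=\mathbb E\,s_{k+1}(y+\Delta_k\xi),\qquad s_k=M\circ F_k.\tag{3}$$

A point $y$ is *balanced at level $k$* if $|F_k(y)|\le4\eta$.

Unrolling (3), with a fair coin where $\varphi=0$, produces a $\pm1$ sample of mean $s_k(y)$ at cost $O(r\nu^{T+1})$, which is polynomial. Sample means therefore estimate the averages below with inverse polynomial error and failure probability, at polynomial cost. The same holds for their gradients, by the identity $\nabla_z\mathbb Eg(z+a\xi)=a^{-1}\mathbb E[\xi g(z+a\xi)]$.

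**Approximate projection.** Fix $k<T$ and $y\in\mathbb R^r$, and set

$$F(z)=F_{k+1}(y+\Delta_kz),\qquad H(z)=\mathbb E\,s_{k+2}\Big(y+\Delta_kz+\sqrt{\Delta_{k+1}^2-h^2\Delta_k^2/4}\;\xi\Big).$$

By (2),

$$F(z)=\mathbb EH(z+h\xi/2),\qquad\|\nabla F\|\le1/h,\qquad\|\nabla H\|\le2/h.\tag{4}$$

For $\|\lambda\|\le\Lambda$ we define a random map $\Pi_\lambda(z)$ by two procedures with independent randomness. The constants $R$ and $p$ are fixed in Lemma 4.

*(a) Local search.* Estimate $\nabla H$, to accuracy $p^{-1/8}$, at $p$ independent points distributed as $z+h\xi/2$. Let $W$ be the span of the estimates. Take a grid of constant size in $W\cap\{\|D\|\le R+\eta\}$ that comes within $\eta h/2$ of every point of $W\cap\{\|D\|\le R\}$. Estimate $F(z+D)$ to accuracy $\eta$ at each grid point. Use enough samples that all estimates are accurate with probability at least $1-n^{-5}$. Accept $D$ if its estimate has modulus at most $3\eta$. If some $D$ is accepted, let $\Pi_\lambda(z)=z+D$ for a shortest one.

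*(b) Drift.* Otherwise put

$$g=n^{-5}+\min\{1,(3-|F|/\eta)_+\},\qquad P(a,t)=\mathbb Eg(a+\sqrt{1-t}\,\xi),\qquad v=\nabla_a\log P.$$

Then $\|v\|\le V:=n^5/(\eta h)$. Divide $[0,1]$ into $\lceil V^2n^{10}\rceil$ equal intervals. Draw a Brownian bridge $B$ from $0$ to $z-\lambda$, and solve

$$dX_t=\hat v_t\,dt+dB_t,\qquad X_0=\lambda.$$

On the interval starting at $t_j$, the drift $\hat v_t$ is constant. It is an estimate of $v(X_{t_j},t_j)$ of norm at most $V$, whose mean square error is at most $n^{-10}$ for every value of $X_{t_j}$. Only the values of $B$ at the grid times are needed. Let $D'=X_1-z=\int_0^1\hat v_t\,dt$, replaced by $0$ if its norm exceeds $\frac12\log n$. Set $\Pi_\lambda(z)=z+D'$.

**Correction.** Given $k$, $y$ and a noise vector $\xi$, we compute $u=U_k(y,\xi)$ as follows. Let $\tau=h/8$ and $S=\lceil64\Lambda^2/h^2\rceil$, and draw $J$ uniformly from $\{1,\dots,S\}$. Starting from $\lambda^1=0$, compute for $j=1,\dots,J$

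$$u^j=\Pi_{\lambda^j}(\lambda^j+\xi^j)-\xi^j,\qquad\lambda^{j+1}=\operatorname{Proj}_{\{\|\lambda\|\le\Lambda\}}(\lambda^j-\tau u^j).\tag{5}$$

Here $\xi^1,\dots,\xi^{J-1}$ are fresh Gaussian vectors and $\xi^J=\xi$. Return $u=u^J$. The vector $\lambda$ acts as a multiplier for the requirement $\mathbb Eu=0$.

Each constraint carries a target point, updated by

$$Y_0=0,\qquad u_k=U_k(Y_k,\xi_k),\qquad Y_{k+1}=Y_k+\Delta_k(\xi_k+u_k).\tag{6}$$

The outer iteration makes $A_ix$ follow the $i$th target. In its statement, vectors attached to the individual constraints are stacked into $\mathbb R^{mr}$, and a bar denotes the first $mr$ coordinates of a vector in $\mathbb R^{mr+T}$.

**Algorithm 1.**

*Step 0.* Stack $A_1,\dots,A_m$ and $T$ fresh Gaussian rows into a matrix $A$. Set $d_0=w$, $x_0=\Delta_0w$, $\xi_0=\overline{Ad_0}$, $\omega_0=0$, $\hat G_0=0$ and $k=1$.

*Step 1.* For each constraint, compute $u_{k-1}$ and $Y_k$ by (6). Simulate $n$ independent continuations of (6) from $Y_k$ with fresh Gaussian noise. Let $\hat G_k$ be the sample mean of $\sum_{j=k}^{T-1}\Delta_ju_j$, and set

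$$\pi_{k-1}=\Delta_{k-1}u_{k-1}+\hat G_k-\hat G_{k-1}.$$

*Step 2.* Set

$$q_k=\frac{\Delta_k}{\sigma^2}\pi_0+\mathbf 1_{k\ge2}\frac{\pi_{k-1}}{\Delta_k},\qquad\kappa_k=q_k-\frac{\Delta_{k-1}}{\Delta_k}\bar\omega_{k-1},\qquad K_k=(\kappa_1,\dots,\kappa_k).$$

*Step 3.* If $I-K_k^TK_k/n$ is not positive definite, stop with failure. Otherwise let $\rho_k$ be the last column of its upper triangular Cholesky factor, padded with zeros to length $T$. Set $\ell_k=(\kappa_k/\sqrt n,\rho_k)\in\mathbb R^{mr+T}$.

*Step 4.* Write the component of $A^T\ell_k$ orthogonal to $d_0,\dots,d_{k-1}$ as $\beta_kd_k$, with $\beta_k\ge0$ and $\|d_k\|=1$. Set $x_k=x_{k-1}+\Delta_kd_k$.

*Step 5.* Draw independent standard normal numbers $\zeta_{1k},\dots,\zeta_{kk}$, and set

$$\omega_k=(\beta_k-\sqrt n)\ell_k-\sum_{j\le k}\zeta_{jk}\ell_j,\qquad\xi_k=\overline{Ad_k-\sqrt n\,\ell_k-\omega_k}.$$

*Step 6.* If $k=T$, return $x_T$. Otherwise increase $k$ by one and return to Step 1.

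The Cholesky factors in Step 3 are nested, so the vectors $\ell_k$ are orthonormal.

## 3. Global Convergence

We work under the following conditions.

*Assumptions*

(A1) Each $\varphi_i$ is continuous and sign-symmetric. The symmetries may differ and need not be known.

(A2) The $\varphi_i$ and $w$ are deterministic, and all entries of the $A_i$ are independent standard normal variables.

(A3) $m\le(1-\delta)n$ and $\log(r/\varepsilon)\le n^{1/3}$.

By (A3), $T\le Cn^{1/3}$. If $\mathbb P(\xi\in B)\ge\Phi(t)$, then for all $s\ge0$ and all $\lambda$,

$$\mathbb P(\operatorname{dist}(\xi,B)\le s)\ge\Phi(t+s),\qquad\mathbb P(\lambda+\xi\in B)\ge\Phi(t-\|\lambda\|).\tag{7}$$

The first inequality is Gaussian isoperimetry [16]. The second is the shift inequality, a consequence of the Neyman–Pearson lemma.**Lemma 2.** *Let closed sets $B_+,B_-$ cover $\mathbb R^r$, and let $\mathbb P(\xi\in B_\pm)\ge\Phi(-\theta)$ with $\theta\ge0$. Then, for every $\lambda$,*

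$$\mathbb E\operatorname{dist}(\lambda+\xi,B_+\cap B_-)^2\le1+(\|\lambda\|+\theta)^2.$$

*Proof.* The boundary of either set lies in both. Hence

$$\operatorname{dist}(z,B_+\cap B_-)^2=\operatorname{dist}(z,B_+)^2+\operatorname{dist}(z,B_-)^2.$$

Define $t_\pm$ by $\Phi(t_\pm)=\mathbb P(\lambda+\xi\in B_\pm)$. By (7), $t_\pm\ge-\|\lambda\|-\theta$. Since the sets cover the space, $t_++t_-\ge0$.

Assume $t_-\le t_+$ and put $t=\min\{t_-,0\}$, so that $t_-\ge t$ and $t_+\ge-t$. Let $\gamma$ be a standard normal number. By isoperimetry, the distances to $B_-$ and $B_+$ are stochastically dominated by $(\gamma-t)_+$ and $(\gamma+t)_+$. Their second moments add up to $1+t^2$. □

In Lemmas 3–5, fix $k<T$ and a point $y$ balanced at level $k$. This means that $|\mathbb EM(F(\xi))|\le4\eta$. For $a=\mathbb P(F(\xi)>\eta)$ we obtain $a(1-\eta)-(1-a)\le4\eta$, so $a\le\frac12+3\eta$. The same argument applies to $-F$. Thus

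$$B_-=\{F\le\eta\},\qquad B_+=\{F\ge-\eta\}$$

satisfy Lemma 2 with $\theta=10\eta$. Write $Z=\{|F|\le\eta\}$ for their intersection.

Procedure (b) discretizes Föllmer's drift [17]. Algorithmic forms of concentration of measure were studied earlier in [18].

**Lemma 3.** *Let $\|\lambda\|\le\Lambda$ and $z=\lambda+\xi$. If procedure (b) is run unconditionally, then*

$$\mathbb P(|F(z+D')|>3\eta)\le n^{-4},\qquad\mathbb E\|D'\|^4\le C_1,$$

*where $C_1$ does not depend on $R$ or $p$.*

*Proof.* We first show that $P(\lambda,0)\ge c$. By (7), $\mathbb P(z\in B_\pm)\ge c_0:=\Phi(-\Lambda-1)$. If $\mathbb P(z\in B_-)\ge1-c_0/2$, then $\mathbb P(z\in Z)\ge c_0/2$. Otherwise isoperimetry gives

$$\mathbb P\big(0<\operatorname{dist}(z,B_-)\le\eta h\big)\ge c,$$

and $\eta<F(z)\le2\eta$ on this event by (4). In both cases the claim follows, because $g\ge1$ where $|F|\le2\eta$.

Let $\mathbb Q$ be Wiener measure started at $\lambda$, reweighted by $g(X_1)/P(\lambda,0)$. Adjoin the independent randomness used for the estimates $\hat v$. Under $\mathbb Q$ we have $dX_t=v_t\,dt+d\tilde B_t$, where $v_t=v(X_t,t)$ and $\tilde B$ is a Brownian motion. Moreover,

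$$\mathbb Q(|F(X_1)|>3\eta)\le n^{-5}/c.$$

Put $I=\int_0^1\|v_t\|^2dt$. Itô's formula gives

$$\int_0^1v_t^Td\tilde B_t+\frac I2=\log\frac{g(X_1)}{P(\lambda,0)}\le\log\frac2c.$$

Since $\exp(-\frac12\int v^Td\tilde B-I/8)$ has mean one, it follows that $\mathbb E_{\mathbb Q}e^{I/8}\le\sqrt{2/c}$.

The process $\nabla P(X_t,t)$ is a martingale under Wiener measure, so $v_t$ is a $\mathbb Q$-martingale bounded by $V$. By orthogonality of its increments, freezing it on each grid interval causes an integrated mean square error of at most $n^{-10}$. Hence

$$\mathbb E_{\mathbb Q}\int_0^1\|v_t-\hat v_t\|^2dt\le4n^{-10}.\tag{8}$$

Because $z-\lambda$ is standard Gaussian, the process $B$ in (b) is a Brownian motion. By (8), Girsanov's theorem and Pinsker's inequality, the joint law of the computed path and the estimation randomness is within $n^{-5}$ of $\mathbb Q$ in total variation. Also by (8), $\|\int\hat v\|\le\sqrt I+1$ outside an event of $\mathbb Q$-probability $4n^{-10}$. Therefore, for $s\ge0$,

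$$\mathbb P\Big(\Big\|\int_0^1\hat v_t\,dt\Big\|>1+s\Big)\le Ce^{-s^2/8}+2n^{-5}.$$

Both assertions follow after truncation at $\frac12\log n$. □

The next lemma obtains the sharp constant. Its use of the gradient covariance to reduce the dimension is the idea of active subspaces [19].

**Lemma 4.** *The constants $R$ and $p$ can be chosen so that, for $\|\lambda\|\le\Lambda$ and $z=\lambda+\xi$,*

$$\mathbb E\|\Pi_\lambda(z)-z\|^2\le1+\|\lambda\|^2+\frac h2,\qquad\mathbb P\big(|F(\Pi_\lambda(z))|>4\eta\big)\le n^{-3}.$$

*Proof.* The second assertion follows from the acceptance test in (a) and Lemma 3.

For the first, condition on $z$. Let $Q$ be the mean of $\nabla H\nabla H^T$ under $N(z,h^2I/4)$, and let $Q_p$ be its average over the $p$ sampled points. By (4), $\mathbb E\|Q-Q_p\|_F^2\le16h^{-4}/p$. So, outside an event of probability at most $2p^{-1/2}$, all estimates in (a) are accurate and $\|Q-Q_p\|\le4h^{-2}p^{-1/4}$. Every unit vector $e\perp W$ is orthogonal to the estimated gradients, and hence

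$$e^TQe\le5h^{-2}p^{-1/4}.$$

For $\|D\|\le R$, a Gaussian change of measure in (4) and the Cauchy–Schwarz inequality give

$$|e^T\nabla F(z+D)|^2\le e^TQe\,\exp(4R^2/h^2).$$

If $p$ is large in terms of $R$, integration along the segment from $D$ to $\operatorname{Proj}_WD$ yields

$$|F(z+D)-F(z+\operatorname{Proj}_WD)|\le\eta/2\qquad(\|D\|\le R).$$

Let $d=\operatorname{dist}(z,Z)$. If $d\le R$, apply this bound to a nearest point of $Z$. Some grid point of norm at most $d+\eta$ then has $|F|\le2\eta$ and is accepted. If $d>R$, every grid point has norm at most $d+\eta$ anyway. Using the Cauchy–Schwarz inequality on the event that (b) is called, we obtain

$$\mathbb E\|\Pi_\lambda(z)-z\|^2\le\mathbb E(d+\eta)^2+\frac{2(R+1)^2}{\sqrt p}+\sqrt{C_1}\Big(\frac{\mathbb Ed^2}{R^2}+\frac2{\sqrt p}\Big)^{1/2}.$$

Lemma 2 gives $\|d+\eta\|_{L^2}\le\sqrt{1+\|\lambda\|^2}+11\eta$. Choose first $R$ and then $p$ so that the last two terms sum to at most $\eta$. The right side is then at most $1+\|\lambda\|^2+50\eta\Lambda$, and $50\eta\Lambda=h/2$. □

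**Lemma 5.** *For standard Gaussian $\xi$, the correction $u=U_k(y,\xi)$ satisfies*

$$\mathbb E\|u\|^2\le1+h,\qquad\|\mathbb Eu\|\le h^2.$$

*The point $y+\Delta_k(\xi+u)$ is balanced at level $k+1$ with probability at least $1-n^{-3}$. For every $y$, balanced or not, $\|u\|\le\log n$.*

*Proof.* The last two statements follow from Lemma 4 and the construction.

For the moments, run (5) for all $S$ rounds with independent Gaussian noise, so that $u$ has the law of $u^J$. The displacement made by $\Pi_{\lambda^j}$ is $u^j-\lambda^j$. Lemma 4, applied conditionally on $\lambda^j$, therefore gives

$$\mathbb E\|u^j\|^2\le1+h/2+2\,\mathbb E\langle\lambda^j,u^j\rangle.\tag{9}$$

We now use the regret argument of online gradient descent [20]. For fixed $\|\lambda\|\le\Lambda$,

$$\|\lambda^{j+1}-\lambda\|^2\le\|\lambda^j-\lambda\|^2-2\tau\langle\lambda^j-\lambda,u^j\rangle+\tau^2\|u^j\|^2.$$

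Average over $j$, take expectations and apply (9). Choosing $\lambda$ of length $\Lambda$ opposite to $\mathbb Eu$ gives

$$(1-\tau)\mathbb E\|u\|^2+2\Lambda\|\mathbb Eu\|\le1+\frac h2+\frac{\Lambda^2}{\tau S}\le1+\frac{5h}8.$$

Both moment bounds follow. □

We turn to the outer iteration. For the analysis, if Step 3 fails, continue the process by choosing that $\ell_k$ and all later ones by a fixed measurable rule, as unit vectors orthogonal to their predecessors. All other steps are unchanged.

**Lemma 6.** *Under (A2), the vectors $\xi_0,\dots,\xi_T$ are independent standard Gaussian vectors in $\mathbb R^{mr}$, independent of the auxiliary randomness used in Step 1. Also, $\beta_k^2$ has the $\chi^2_{n-k}$ distribution.*

*Proof.* Draw the randomness of Step 1 in advance and condition on it. Put $\mathcal D_k=\operatorname{span}(d_0,\dots,d_k)$ and $\mathcal L_k=\operatorname{span}(\ell_1,\dots,\ell_k)$. We claim that, given the history through iteration $k$, the block of $A$ from $\mathcal D_k^\perp$ to $\mathcal L_k^\perp$ is standard Gaussian. This holds for $k=0$, and $\xi_0$ is standard Gaussian.

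Assume the claim for $k-1$. The vector $\ell_k\in\mathcal L_{k-1}^\perp$ is determined by the history. Thus $\beta_kd_k$ is one row of the Gaussian block, of dimension $n-k$, and the other rows are independent of it. The vector $\operatorname{Proj}_{\mathcal L_k^\perp}Ad_k$ is one column of those other rows. It is standard Gaussian in $\mathcal L_k^\perp$ and independent of the block that remains. This proves the claim for $k$.

For $j<k$ we have $A^T\ell_j\in\mathcal D_j$, so $\ell_j^TAd_k=0$. Also $\ell_k^TAd_k=\beta_k$. Hence

$$Ad_k-\sqrt n\,\ell_k-\omega_k=\operatorname{Proj}_{\mathcal L_k^\perp}Ad_k+\sum_{j\le k}\zeta_{jk}\ell_j,$$

which is standard Gaussian given the history through iteration $k-1$. □

Consequently the $m$ target processes (6) are independent Markov chains. Sign symmetry passes through (3), so $F_0(Oy)=-F_0(y)$ and $F_0(0)=0$. By Lemma 5, for each constraint,

$$\mathbb P(Y_k\text{ is balanced at level }k\text{ for all }k\le T)\ge1-Tn^{-3}.\tag{10}$$

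**Theorem 7.** *Under (A1)–(A3), with probability at least $1-n^{-2}$, Step 3 never fails and the matrix $\Omega=(\omega_1,\dots,\omega_T)$ satisfies $\|\Omega\|\le Cn^{1/3}$.*

*Proof.* Consider one constraint. Lemma 5 and (10) give

$$\|u_k\|_{L^2}\le1+h,\qquad\big\|\mathbb E[u_k\mid Y_k]\big\|_{L^2}\le2h^2.$$

Put $G_0=0$ and $G_k=\mathbb E\big[\sum_{j=k}^{T-1}\Delta_ju_j\mid Y_k\big]$ for $k\ge1$. Since $\sum_{j\ge k}\Delta_j\le\Delta_k/h$ for $k\ge1$,

$$\|G_k\|_{L^2}\le2h\Delta_k,\qquad\|\hat G_k-G_k\|_{L^2}\le\frac{\Delta_k\log n}{h\sqrt n}.\tag{11}$$

Define $\pi_k^*$ and $q_k^*$ as in Steps 1 and 2, with $G$ in place of $\hat G$. For $k\ge1$, the vector $\pi_k^*$ has mean zero given the history of the chain up to $Y_k$. That history determines $\pi_0^*,\dots,\pi_{k-1}^*$. The $\pi_k^*$ are therefore orthogonal in $L^2$. By (11),

$$\|\pi_0^*\|_{L^2}\le\Delta_0+3h,\qquad\|\pi_k^*\|_{L^2}\le(1+5h)\Delta_k\quad(k\ge1).$$

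For a unit vector $\theta\in\mathbb R^T$ we have $(\sum_k\theta_k\Delta_k)^2\le\sigma^2$. As $\Delta_0^2+\sigma^2=1$,

$$\mathbb E\Big\|\sum_{k=1}^T\theta_kq_k^*\Big\|^2\le\frac{(\Delta_0+3h)^2}{\sigma^2}+\Big(\frac{1+5h}{1-h}\Big)^2\le\frac{1+22h}{\sigma^2}.$$

By (11), replacing $q^*$ by $q$ changes the $L^2$ norm of the sum by at most $C\sqrt{T/n}\log n=o(1)$. So the same bound holds for $q$, with $25h$ in place of $22h$.

Let $N_i$ be the $T\times T$ Gram matrix of $q_1,\dots,q_T$ for constraint $i$. These matrices are independent and positive semidefinite. Since $m/\sigma^2\le(1-\delta/2)n$ and $25h=\delta/4$,

$$\Big\|\sum_i\mathbb EN_i\Big\|\le(1-\delta/4)n.$$

The bound $\|u_k\|\le\log n$ gives $\|N_i\|\le b:=CT\log^2n$. The matrix Bernstein inequality [21] now yields, for $s>0$,

$$\mathbb P\Big(\Big\|\sum_iN_i\Big\|>(1-\delta/4)n+s\Big)\le T\exp\Big(-\frac{s^2}{2b(n+s)}\Big).$$

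Take $s=\delta n/8$. The stacked matrix $(q_1,\dots,q_T)$ then has norm at most $\sqrt{(1-\delta/8)n}$, except with probability $o(n^{-2})$.

Since the $\ell_k$ are orthonormal,

$$\|\Omega\|\le\max_k|\beta_k-\sqrt n|+\Big(\sum_{j\le k\le T}\zeta_{jk}^2\Big)^{1/2}.$$

By Lemma 6 and Gaussian concentration, this is at most $Cn^{1/3}$, except with probability $o(n^{-2})$. On the intersection of the two good events,

$$\|K_k\|\le\sqrt{(1-\delta/8)n}+2\|\Omega\|<\sqrt n$$

for every $k$. Hence Step 3 never fails. □

We can now prove the main result.

**Theorem 8.** *For each $\delta\in(0,1)$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and (A1)–(A3) hold, Algorithm 1 uses $O(\delta^{-1}\log(nr/\varepsilon))$ iterations and at most $(nr/\varepsilon)^C$ operations. With probability at least $1-1/n$ over the $A_i$ and its own randomness, it returns $x$ with*

$$\|x\|=1,\qquad w^Tx=\sqrt{1-\frac mn-\frac\delta2},\qquad\max_{i\le m}\operatorname{dist}\big(A_ix,\varphi_i^{-1}(0)\big)\le\varepsilon.$$

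*Proof.* The algorithm calls the correction procedure $O(mnT^2)$ times, each at polynomial cost. The remaining work is linear algebra of polynomial size.

Suppose that the event of Theorem 7 occurs. The $d_k$ are orthonormal and $d_0=w$, so $\|x_T\|=1$ and $w^Tx_T=\Delta_0$. Since $\hat G_0=\hat G_T=0$,

$$\sum_{k=1}^T\Delta_kq_k=\sum_{k=0}^{T-1}\pi_k=\sum_{k=0}^{T-1}\Delta_ku_k.$$

For $k\ge1$ we have $\overline{Ad_k}=\kappa_k+\xi_k+\bar\omega_k$. After multiplication by $\Delta_k$ and summation, the terms in $\bar\omega$ telescope, and

$$\overline{Ax_T}=Y_T+\Delta_T(\xi_T+\bar\omega_T).\tag{12}$$

By (10), all $m$ final targets are balanced, except with probability $Tn^{-2}$. For a balanced target, $\varphi_i$ has a zero within distance $2\sqrt r\,\Delta_T$. Otherwise it would have constant nonzero sign on that ball, and $\mathbb P(\|\xi\|>2\sqrt r)\le1/4$ would force $|F_T|\ge1/2$ at its centre.

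Except with probability $me^{-n/2}$, every block of $\xi_T$ has norm at most $\sqrt r+\sqrt n$. Also $\|\omega_T\|\le\sqrt n$. By (12) and (2), the distance in the theorem is at most

$$\Delta_T(3\sqrt r+2\sqrt n)\le\varepsilon.$$

The exceptional probabilities sum to less than $1/n$. □

## 4. Local Convergence and Sharpness

When each constraint is regular on its own, the rank condition of [1] can be proved at the computed point. We add one assumption.

(A4) For some fixed $\alpha\ge1$, we have $r\le n^\alpha$ and $\varphi_i\in C^2$. On the ball $\|y\|\le10\sqrt{r+n}$, both $\|\nabla\varphi_i\|$ and $\|\nabla^2\varphi_i\|$ are at most $n^\alpha$, and $\|\nabla\varphi_i\|\ge n^{-\alpha}$ wherever $\varphi_i=0$.

Let $\tilde c(x)=\big(c(x),(\|x\|^2-1)/2\big)$. The undamped normal step of [1] is the Newton step

$$x\mapsto x-\tilde c'(x)^+\tilde c(x),\tag{13}$$

where $+$ denotes the Moore–Penrose inverse. We use the standard fact [22] that, for $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

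**Theorem 9.** *Fix $\delta$ and $\alpha$. Assume (A1), (A2), (A4) and $m\le(1-\delta)n$. With probability $1-O(1/n)$, one can compute in time $n^{C(\delta,\alpha)}$ a point from which (13) converges quadratically to an exactly feasible point $x^*$ of (1). The Jacobian $\tilde c'(x^*)$ has full row rank, and $w^Tx^*\ge\sqrt{1-m/n-\delta}$.*

*Proof.* Put $j=\lceil\sqrt n\rceil$ and $n'=n-4j$. After a rotation, $w\in\mathbb R^{n'}$. Split $A_i=(A_i',A_i'')$ accordingly. Run Algorithm 1 on the $A_i'$ with parameters $\delta/2$ and $\varepsilon=n^{-\alpha'}$, where $\alpha'$ is a large constant. Call the output $\hat x$. We may assume that $\|A_i\|\le3\sqrt{r+n}$ for all $i$. By (A4), $\|\nabla\varphi_i(A_i'\hat x)\|\ge n^{-\alpha}/2$.

For a unit vector $x\in\mathbb R^{n'}$, let $e_i(x)$ be the direction of $\nabla\varphi_i(A_i'x)$, or a fixed unit vector if this gradient vanishes. Let $N(x)$ have rows $e_i(x)^TA_i'(I-xx^T)$. For fixed $x$, the vector $A_i'x$ is independent of $A_i'(I-xx^T)$. So $N(x)$ has the singular values $\varsigma_1,\dots,\varsigma_m$ of a standard Gaussian $m\times(n'-1)$ matrix.

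Let $a=(\sqrt{n'-1}-\sqrt m)/2\ge c\sqrt n$. The function $\big(\sum_l(a-\varsigma_l)_+^2\big)^{1/2}$ is $1$-Lipschitz in the Frobenius norm and vanishes with probability at least $1/2$. By Gaussian concentration, the probability that $j$ singular values are at most $2$ is at most $e^{-cjn}$.

A net of the sphere with inverse polynomial mesh has $e^{O(n\log n)}$ points, so with high probability this event occurs at none of them. By (A4), $N$ has a polynomial Lipschitz constant on a neighbourhood of $\hat x$ of inverse polynomial radius. For a fine enough net it follows that $N(\hat x)$ has fewer than $j$ singular values at most $1$. Let $\mathcal U$ be the span of the corresponding left singular vectors.

The $m\times4j$ matrix $\Gamma$ with rows $e_i(\hat x)^TA_i''$ is standard Gaussian and independent of $N(\hat x)$. Except with probability $o(1/n)$, we have $\|\Gamma\|\le3\sqrt n$ and $\|\Gamma^Tu\|\ge\|u\|$ on $\mathcal U$. Write a unit vector as $u=u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$. Then

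$$\|N(\hat x)^Tu\|\ge\|u_2\|,\qquad\|\Gamma^Tu\|\ge\|u_1\|-3\sqrt n\,\|u_2\|.$$

Thus the least singular value of $(N(\hat x),\Gamma)$ is at least $1/(10\sqrt n)$.

Relative to $\hat x^\perp\oplus\mathbb R\hat x$, the Jacobian $\tilde c'(\hat x)$ is block triangular with polynomially bounded entries. Hence there is $C_2$, independent of $\alpha'$, such that $\|\tilde c'(x)^+\|$ and the Lipschitz constant of $\tilde c'$ are at most $n^{C_2}$ on the ball of radius $n^{-C_2}$ about $\hat x$, and the rank is full there. We may also assume $\|\tilde c(\hat x)\|\le n^{C_2-\alpha'}$. Within this ball, a step of (13) satisfies

$$\|x_+-x\|\le n^{C_2}\|\tilde c(x)\|,\qquad\|\tilde c(x_+)\|\le n^{3C_2}\|\tilde c(x)\|^2.$$

For large $\alpha'$, the iterates stay in the ball, move a total distance $o(1)$, and converge quadratically. The objective bound follows from $w^T\hat x=\sqrt{1-m/n'-\delta/4}$. □

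**Proposition 10.** *Let $r=1$ and $\varphi_i(y)=y$, assume (A2), and fix $\delta$. The following statements hold with probability $1-o(1)$.*

(i) *If $m\le(1-\delta)n$, every unit $x$ with $\max_i|A_ix|\le\varepsilon$ satisfies $w^Tx\le\sqrt{1-m/n}+C\varepsilon+o(1)$.*

(ii) *If $m\ge(1+\delta)n$, every unit $x$ satisfies $\max_i|A_ix|\ge c$.*

*Proof.* Consider the $m\times n$ matrix with rows $A_i$. In case (i) its least singular value is at least $c\sqrt n$, so $x$ is within $C\varepsilon$ of its kernel. The kernel is a uniformly random subspace of dimension $n-m$, and the projection of $w$ onto it has squared length $1-m/n+o(1)$. In case (ii) the least singular value is at least $c\sqrt m$, which gives the claim. □

Since $\delta$ in Theorem 8 can be taken arbitrarily small, neither the limiting ratio $m/n=1$ nor the limiting value $\sqrt{1-m/n}$ can be improved for the class (A1).

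## 5. Conclusion

For continuous sign-symmetric constraints in Gaussian position, approximate feasibility needs no rank assumption. Any fixed fraction below one of the degrees of freedom can be constrained, and a polynomial time algorithm nearly matches the optimal objective value for linear constraints. Under (A4), full rank at the computed point is a conclusion, and the classical normal step completes the solution.

The result is a complexity theorem for a new algorithm; it does not show that the method of [1] converges without its rank assumption. The exponent depends very badly on $\delta$, and we report no numerical tests. The objective value is optimal for the class, though not necessarily for each instance. The square case $m=n-1$, non-Gaussian matrices $A_i$ and nonlinear objectives are not covered.
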